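\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sig}{sig}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\title{Removing the exceptional weights from graph isomorphism networks using a second global sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A gated tanh network of fixed size is shown to match $L$ rounds of the Weisfeiler--Leman test on graphs of all sizes, for every choice of its weights in $[1,2]$ and for an open dense set of admissible weights. Its gates read one additional global sum, and in standard analytic networks without such a sum the weights that fail are dense. The same device applies to every architecture of polynomial size built from activations such as tanh, the sigmoid and SiLU.
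\end{abstract}

\section{Introduction}

Graph Isomorphism Networks match the Weisfeiler--Leman (WL) test because a sum can be injective on multisets of bounded size \citep[Lemma~5 and Corollary~6]{xu}. \citet{sarkar} removed the bound by summing logarithms of primes. We start from his second theorem:

\begin{theorem}[{\citealp[Theorem~2.3]{sarkar}}]
For every countable set $\mathcal{X}$ there are a function $f:\mathcal{X}\to\R$ and a null set $Z\subset\R$ such that, for $\epsilon\notin Z$, the number $\epsilon f(c)+\sum_{x\in X}f(x)$ determines both the element $c\in\mathcal{X}$ and the finite multiset $X$.
\end{theorem}

The exceptional set is null, but it is dense: if $f$ takes the logarithms of all primes as values, there is a collision at $\epsilon=\log_{3/2}q$ for every rational $q>0$. Later results on finite networks for graphs of unbounded size have the same feature. With piecewise polynomial activations, no fixed network matches the WL test \citep{khalife}. With non-polynomial analytic activations, almost every choice of weights does \citep{amir,bravo}. Assuming Schanuel's conjecture, so do many rational choices for the sigmoid and tanh \citep{kojelis}. Recurrent ReLU networks with specially designed rational weights succeed when given the size of the graph, using a number of iterations that grows with it \citep{rosenbluth}. None of these results says that a network stays maximally expressive when its weights are perturbed, as they are by rounding or by a training step.

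In this note we ask whether a fixed network can match the WL test on all graphs for an \emph{open} set of weights. To our knowledge no such network was known. We prove three results.
\begin{enumerate}[(i)]
\item Such a network exists. It has one tanh neuron per round, without bias, and its weights are multiplied by sigmoid gates that read a global sum of the input labels. Its exceptional set is closed and null, and it misses an explicit cube (Theorem~\ref{thm:main}).
\item Gates give every architecture in a large class, on an open dense set of weights, all the separating power that real weights can give it (Theorem~\ref{thm:general}).
\item The additional sum is necessary. If no global sum is fed back, the exceptional set of a standard analytic network is dense, whatever its width and depth (Theorem~\ref{thm:dense}).
\end{enumerate}
All three are unconditional. They concern perturbations of the weights, with features computed exactly.

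Gates driven by a pooled quantity appear in squeeze-and-excitation networks \citep{hu}, and power sums were used to encode multisets by \citet{zaheer}. Replacing a generic point by one whose coordinates have very different magnitudes is the idea behind Kronecker substitution and the Witness Theorem of \citet[Chapter~7]{bcss}. We apply it to analytic functions, and show that a fixed network can produce the required magnitudes itself without relying on the exact value of any weight.

\section{Main results}

We identify the countable set $\mathcal{X}$ with a set of positive integers. Graphs are finite, simple and nonempty, and every vertex $v$ has a label $\ell(v)\in\mathcal{X}$ and a set of neighbors $\Gamma(v)$. Multisets of $\mathcal{X}$ correspond to graphs without edges.

\begin{definition}
The mass of a graph $G$ is $N=\sum_v\ell(v)$. The WL colors of a vertex are $c_0(v)=\ell(v)$ and $c_t(v)=\big(c_{t-1}(v),\{\!\{c_{t-1}(u):u\in\Gamma(v)\}\!\}\big)$. The color $c_t(G)$ is the multiset of the colors $c_t(v)$ of its vertices.
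\end{definition}

The mass is determined by $c_t(G)$. It bounds the number of vertices, and there are finitely many graphs of each mass. Write $\sig(x)=1/(1+e^{-x})$.

\begin{definition}
\label{def:network}
Let $L\ge0$, $d=2L+6$ and $D=(2L+2)d$. On a graph of mass $N$, the gated network with $L$ rounds first computes
\begin{align}
m_0&=N,\qquad m_k=(\alpha_k+\beta_kN)\,m_{k-1}+\gamma_k &&(1\le k\le D),\label{eq:horner}\\
\lambda_i&=w_i\,\sig\big(b_i-a_i\,m_{(2L+2-i)d}\big) &&(0\le i\le 2L),\label{eq:gates}
\end{align}
and then, for $1\le t\le L$,
\begin{equation}
\label{eq:layers}
y_0(v)=\tanh\big(\lambda_0\ell(v)\big),\qquad
y_t(v)=\tanh\Big(\lambda_{2t-1}\,y_{t-1}(v)+\lambda_{2t}\sum_{u\in\Gamma(v)}y_{t-1}(u)\Big).
\end{equation}
Its outputs are $h_\omega(v)=(N,y_L(v))$ and $h_\omega(G)=(N,\sum_vy_L(v))$, where $\omega=(\alpha,\beta,\gamma,a,b,w)$ is the vector of weights. The set $\Omega$ of admissible weights is given by $\beta_k>0$, $a_i>0$ and $w_i\neq0$.
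\end{definition}

There are $O(L^2)$ weights. When all labels equal $1$, each step of \eqref{eq:horner} is an ordinary linear layer with a global readout. Graphs with the same color $c_L$ always have the same output, and so do vertices with the same color in graphs of the same mass. We say that $\omega$ \emph{confuses} two graphs, or two vertices of possibly different graphs, if their colors $c_L$ differ but their outputs agree. This requires the two masses to be equal. The \emph{exceptional set} $Z\subset\Omega$ consists of the weights that confuse some pair.

We need two lemmas. The first gives a region in which a power series is dominated by its first term. Order the monomials in $\lambda_0,\dots,\lambda_p$ lexicographically, comparing the exponents of $\lambda_0$ first. For $B\ge1$ and $0<r,\eta\le1$, say that a nonzero function $F(\lambda_0,\dots,\lambda_p)$ has \emph{type} $(B,r,\eta)$ if
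\begin{itemize}
\item it is holomorphic near the polydisc $|\lambda_i|\le r$, and $|F|\le1$ on that polydisc;
\item the least monomial in its Taylor series at $0$ has all exponents at most $B$, and its coefficient has modulus at least $\eta$.
\end{itemize}

\begin{lemma}
\label{lem:dominance}
Let $F$ have type $(B,r,\eta)$, and put $H=2(p+1)B\log(2/r)+\log(1/\eta)$. Suppose that the $\lambda_i$ are nonzero and that the numbers $\tau_i=-\log|\lambda_i|$ satisfy
\begin{equation}
\label{eq:scales}
\tau_p\ge H,\qquad \tau_i\ge3B\,\tau_{i+1}\quad(0\le i<p).
\end{equation}
Then $|F(\lambda)|\ge\exp(-3B\tau_0)$.
\end{lemma}

\begin{proof}
Let $A\lambda_0^{k_0}\cdots\lambda_p^{k_p}$ be the least term. Every other monomial first differs from it at some index $i$, where its exponent is larger. By Cauchy's estimate, a monomial of total degree $j$ has a coefficient of modulus at most $r^{-j}$. Also $|\lambda_l|\le e^{-H}\le r/2$ for all $l$. Summing geometric series, the terms that first differ at $i$ have total modulus at most
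\[
2^{p+1}\,r^{-(p+1)B-1}\,|\lambda_i|\prod_{l\le i}|\lambda_l|^{k_l}.
\]
For $i<p$, condition \eqref{eq:scales} gives $\sum_{l>i}\tau_l\le\frac32\tau_{i+1}$. Hence $\tau_i-B\sum_{l>i}\tau_l\ge H$ for all $i\le p$. The displayed quantity, divided by the modulus of the least term, is therefore at most
\[
2^{p+1}\,r^{-(p+1)B-1}\,\eta^{-1}e^{-H}\le2^{-(p+1)}.
\]
The sum of these ratios over the $p+1$ indices is at most $\frac12$. So $|F(\lambda)|\ge\frac12\eta\exp(-\frac32B\tau_0)$, and the claim follows from $\log(2/\eta)\le H\le\tau_0$.
\end{proof}

The second lemma shows that a difference in color is visible at polynomial order in the Taylor series. In it we regard $\lambda_0,\dots,\lambda_{2L}$ in \eqref{eq:layers} as independent variables.

\begin{lemma}
\label{lem:order}
Let $G$ and $G'$ have mass $N$, and put $B=(4N)^{L+1}$. Let $U$ and $U'$ be sets of at most $N$ vertices each in the disjoint union of $G$ and $G'$, carrying different multisets of colors $c_L$. Then
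\[
F=\sum_{v\in U}y_L(v)-\sum_{v\in U'}y_L(v)
\]
is nonzero and has type $\big(B,\,1/(4N^2),\,B^{-B}\big)$.
\end{lemma}

\begin{proof}
Let $z_t(v)$ be the argument of tanh in the definition of $y_t(v)$. It depends only on $c_t(v)$. For complex $|z|\le\frac14$ we have $|\tanh z|\le2|z|$. By induction on $t$, it follows that $|z_t(v)|\le1/(4N)$ and $|y_t(v)|\le1/(2N)$ on the polydisc of radius $1/(4N^2)$. So $F$ is holomorphic near that polydisc and $|F|\le1$ on it.

Now view all these functions as power series in $\lambda_0$ over the integral domain $\Q[\lambda_1,\dots,\lambda_{2L}]$, and let $\ord$ denote the order in $\lambda_0$. Three facts follow by induction on $t$.
\begin{enumerate}[(a)]
\item The series $z_t(v)$ has no constant term, and its coefficient of $\lambda_0$ is a nonzero polynomial with nonnegative coefficients. Hence $\ord z_t(v)=\ord(z_t(v)+z_t(v'))=1$ for all $v,v'$.
\item In every monomial of $y_t(v)$, no exponent exceeds that of $\lambda_0$. Among series without constant term, this property is preserved by sums, by products, by tanh, and by multiplication with a variable that does not yet occur.
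\item The coefficient of $\lambda_0^j$ in $y_t(v)$ lies in $\frac{1}{j!}\Z[\lambda_1,\dots,\lambda_{2L}]$. This follows from the chain rule, because all derivatives of tanh at $0$ are integers.
\end{enumerate}
By (b) and (c), it remains to show that $\ord F\le B$. We prove the following two statements for all $t\le L$.
\begin{itemize}
\item[$(S_t)$] If $c_t(v)\ne c_t(v')$, then $\ord(z_t(v)-z_t(v'))\le(4N)^t$.
\item[$(T_t)$] If two sets $U,U'$ of at most $N$ vertices each carry different multisets of colors $c_t$, then $\ord\big(\sum_Uy_t-\sum_{U'}y_t\big)\le(4N)^{t+1}$.
\end{itemize}

Statement $(S_0)$ is clear. Assume $(S_t)$. After equal colors are collected, the difference in $(T_t)$ has the form $\sum_{i=1}^Kn_i\tanh\zeta_i$. Here $1\le K\le2N$, the $n_i$ are nonzero integers, and the $\zeta_i$ are the series $z_t$ of distinct colors. Put $\pi_k=\sum_in_i\zeta_i^k$ and $P(Y)=Y\prod_{i=2}^K(Y^2-\zeta_i^2)$. Then
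\[
\sum_{i=1}^Kn_iP(\zeta_i)=n_1\zeta_1\prod_{i=2}^K(\zeta_1-\zeta_i)(\zeta_1+\zeta_i).
\]
By (a) and $(S_t)$, the right side has order at most $1+(2N-1)((4N)^t+1)\le(4N)^{t+1}$. The left side is a combination of the $\pi_k$ with $k$ odd, with power series as coefficients. So $\ord\pi_k\le(4N)^{t+1}$ for some odd $k$. On the other hand,
\[
\sum_{i=1}^Kn_i\tanh\zeta_i=\sum_{k\text{ odd}}\frac{\tanh^{(k)}(0)}{k!}\,\pi_k,
\]
and all odd derivatives of tanh at $0$ are nonzero. The series $\pi_k$ is homogeneous of degree $k$ in $(\lambda_{2t-1},\lambda_{2t})$ if $t\ge1$, and in $\lambda_0$ if $t=0$. Thus different $\pi_k$ share no monomial and cannot cancel. This proves $(T_t)$.

Finally assume $(T_t)$ with $t<L$, and let $c_{t+1}(v)\ne c_{t+1}(v')$. We have
\[
z_{t+1}(v)-z_{t+1}(v')=\lambda_{2t+1}\big(y_t(v)-y_t(v')\big)+\lambda_{2t+2}\Big(\sum_{\Gamma(v)}y_t-\sum_{\Gamma(v')}y_t\Big).
\]
The two summands share no monomial, and $(T_t)$ applies to at least one of them. This proves $(S_{t+1})$.
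\end{proof}

Our main theorem follows. Its case $L=0$ is a statement about all finite multisets of $\mathcal{X}$.

\begin{theorem}
\label{thm:main}
For every $L\ge0$, the gated network has the following properties.
\begin{enumerate}[(a)]
\item If all entries of $\omega$ lie in $[1,2]$, then $\omega$ confuses no two graphs and no two vertices. At mass $N$, the outputs for different colors are at distance at least $\exp(-(6N)^{D+L+2})$.
\item For every compact set $\mathcal{K}\subset\Omega$ there is an $N_0$ such that no $\omega\in\mathcal{K}$ confuses a pair of mass at least $N_0$. The exceptional set $Z$ is closed in $\Omega$ and null, so $\Omega\setminus Z$ is open and dense in $\Omega$.
\item For every real function $g$ of graphs that depends only on $c_L(G)$, there is a continuous $\phi:(\Omega\setminus Z)\times\R^2\to\R$ such that $g(G)=\phi(\omega,h_\omega(G))$ for all $G$ and all $\omega\in\Omega\setminus Z$.
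\end{enumerate}
\end{theorem}

\begin{proof}
Consider two graphs or two vertices with different colors and a common mass $N$. The gates take the same values for both. So the second coordinates of their outputs differ by $F(\lambda)$, with $F$ as in Lemma~\ref{lem:order}. We apply Lemma~\ref{lem:dominance} with $p=2L$, $B=(4N)^{L+1}$ and
\[
H=2(2L+1)B\log(8N^2)+B\log B\le(5L+3)B\log(8N^2)\le(15L+9)BN.
\]

For (a), let $m$ be the value $m_{(2L+2-i)d}$ read by gate $i$. We have $m_k\ge(N+1)m_{k-1}$. Since $(N+1)^2\ge4N$, we also have $(N+1)^d\ge16B$, and in particular $m\ge m_{2d}\ge256B^2N$. By \eqref{eq:gates},
\[
\tau_i=\log(1+e^{a_im-b_i})-\log w_i\in[m-3,\,2m]\subset[m/2,\,2m].
\]
Consequently $\tau_i\ge4B\tau_{i+1}$ and $\tau_{2L}\ge128B^2N\ge H$, so \eqref{eq:scales} holds. Moreover $m_k\le6Nm_{k-1}$, which gives $3B\tau_0\le6BN(6N)^D\le(6N)^{D+L+2}$.

For (b), observe that $m_k$ is a polynomial in $N$ with leading term $\beta_1\cdots\beta_kN^{k+1}$. So for large $N$, uniformly on $\mathcal{K}$, the number $\tau_i$ lies between two positive multiples of $N^{(2L+2-i)d+1}$. Since $B=O(N^{L+1})$, $H=O(N^{L+2})$ and $d>L+2$, condition \eqref{eq:scales} holds on all of $\mathcal{K}$ once $N$ is large enough.

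Only finitely many pairs have mass below $N_0$. Hence $Z$ is locally a finite union of zero sets of functions $\omega\mapsto F(\lambda(\omega))$, and so it is closed. Each $F$ is a nonzero real analytic function on $\R^{2L+1}$. The map $\omega\mapsto\lambda(\omega)$ is analytic, and it is open because the $w_i$ can be varied. Thus $F(\lambda(\omega))$ vanishes on no open set, and its zero set is null.

For (c), consider the sets $\{(\omega,h_\omega(G)):\omega\in\Omega\setminus Z\}$, one for each color $c_L(G)$. They are closed in $(\Omega\setminus Z)\times\R^2$ and pairwise disjoint. They form a locally finite family, because the output records the mass. The function equal to $g(G)$ on the set belonging to $G$ is therefore continuous on a closed set, and it extends by Tietze's theorem.
\end{proof}

By (a), the weights in the cube may be integers or floating-point numbers of any precision. By (b), almost every $\omega\in\Omega$ can be rounded to finitely many digits without creating a collision on any graph. For fixed $L$, the gap in (a) is resolved by polynomially many bits in $N$. Some such cost is unavoidable: there are $e^{\Theta(\sqrt N)}$ multisets of positive integers with sum $N$, so polynomially bounded outputs of fixed dimension must have gaps below $e^{-c\sqrt N}$ for some $c>0$ and all large $N$.

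We next show that the method extends to other architectures, at the cost of smaller gates. Fix real analytic functions $\sigma_1,\dots,\sigma_q:\R\to\R$ with
\[
\sigma_j(0)\in\Q,\qquad \sigma_j'=P_j(\sigma_1,\dots,\sigma_q),
\]
where the $P_j$ are polynomials with rational coefficients. One such list contains tanh, the sigmoid, SiLU, exp, sin, arctan and the shifted softplus $\log((1+e^x)/2)$.

\begin{definition}
A circuit of size $s$ is a sequence $g_1,\dots,g_s$ of functions of $\theta\in\R^p$. Each is the constant $1$, a coordinate $\theta_i$, the sum, difference or product of two earlier functions, or $\sigma_j(g_k)$ for an earlier function with $g_k(0)=0$. The circuit computes $g_s$.

An architecture of polynomial size consists of constants $p,m,C$ and a set of inputs. Each input $I$ has a positive integer size $N$ and a function $F_I:\R^p\to\R^m$ whose coordinates are computed by circuits of size at most $(N+1)^C$. There are finitely many inputs of each size. Two inputs are separable if $F_I(\theta)\ne F_{I'}(\theta)$ for some $\theta$.
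\end{definition}

The condition $g_k(0)=0$ holds for the argument of any neuron whose weights and bias are coordinates of $\theta$. With the activations above, the definition covers message passing networks of any fixed width and depth, the higher-order networks of \citet{morris} and \citet{maron}, and recurrent networks run for polynomially many steps.

We use the following consequence of \citet[Theorem~3]{gabrielov}.

\begin{lemma}[Gabrielov]
\label{lem:gabrielov}
Consider a polynomial and a polynomial vector field on $\mathbb{C}^\nu$, both of degree at most $E$, where $E\ge\nu$. Take a point at which the field is nonzero. On the trajectory through that point, the polynomial either vanishes identically or vanishes at the point to order at most $\nu(2\nu E)^{2\nu}$.
\end{lemma}

\begin{theorem}
\label{thm:general}
For every architecture of polynomial size there is an integer $\kappa$ with the following property. For an input $I$ of size $N$, put
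\[
\lambda_i=w_i\exp\big(-\exp(a_i(N+1)^\kappa)\big)\quad(0\le i\le p),\qquad
h(I)=\big(N,\,F_I(\lambda_0\lambda_1,\dots,\lambda_0\lambda_p)\big).
\]
In the region where all $w_i\ne0$ and $a_0>\dots>a_p>0$, let $Z$ be the set of $(w,a)$ for which $h$ agrees on some pair of separable inputs. Then $Z$ is closed in this region and null. It contains no point with $a_p\ge1$, all $w_i\in[1,2]$ and all $a_i-a_{i+1}\ge1$.
\end{theorem}

\begin{proof}
Let $I,I'$ be separable inputs of size $N$. Some coordinate $F$ of $F_I-F_{I'}$ is a nonzero function computed by a circuit $g_1,\dots,g_s$, with $s\le2(N+1)^C+1$. We bound its order at $0$, its Taylor coefficients and its modulus. Implied constants depend only on the architecture and the activations.

Let $Y$ be the tuple consisting of $\theta_1,\dots,\theta_p$ and of $\sigma_1(g_k),\dots,\sigma_q(g_k)$ for every $g_k$ to which an activation is applied. Its length is $\nu\le p+qs$. Let $\delta$ bound the degrees of the $P_j$, and let $Q$ be a common denominator of their coefficients and of the numbers $\sigma_j(0)$. By induction on $k$, the function $g_k$ is an integer polynomial in $Y$ of degree at most $2^k$. By the product and chain rules, $\partial g_k/\partial\theta_i$ is a polynomial in $Y$ of degree at most $k(2^s+\delta)$, with coefficients in $Q^{-k}\Z$. Put $E=\nu+s(2^s+\delta)$. Then every partial derivative of an entry of $Y$ is a polynomial in $Y$ of degree at most $E$, with coefficients in $Q^{-s}\Z$.

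Choose a line through $0$ on which the lowest homogeneous part of $F$ does not vanish identically. Along this line, $Y$ follows a polynomial vector field of degree at most $E$. The field is nowhere zero, since its $\theta$-components are the direction of the line. By Lemma~\ref{lem:gabrielov}, the lowest homogeneous part of $F$ has degree at most
\[
B=\nu(2\nu E)^{2\nu}=2^{O(s^2)}.
\]

A partial derivative of $F$ of order $j$ is a polynomial in $Y$ of degree at most $(j+1)E$, with coefficients in $Q^{-sj}\Z$. The entries of $Y(0)$ lie in $Q^{-1}\Z$. So every nonzero Taylor coefficient of $F$ of total degree at most $B$ has modulus at least
\[
\eta_0=\big(B!\,Q^{sB+(B+1)E}\big)^{-1}=\exp\big(-2^{O(s^2)}\big).
\]

Choose $0<r_0\le1\le A$ such that every $\sigma_j$ is holomorphic near the disc $|z|\le r_0$, with $|\sigma_j|,|\sigma_j'|\le A$ on it. Put $M_0=1$, $M_k=2AM_{k-1}^2$ and $r=r_0/M_s$. By induction on $k$, the function $g_k$ is holomorphic near the polydisc of radius $r$, and on that polydisc
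\[
|g_k|\le M_k,\qquad |g_k-g_k(0)|\le M_kr.
\]
Here we use that the argument of an activation vanishes at $0$, so that its modulus is at most $M_sr=r_0$. Note that $M_s\le(2A)^{2^s}$.

The substitution $\theta_i=\lambda_0\lambda_i$ sends distinct monomials to distinct monomials, and it turns the total degree into the exponent of $\lambda_0$. Therefore $F(\lambda_0\lambda_1,\dots,\lambda_0\lambda_p)/M_s$ has type $(B,r,\eta_0/M_s)$, and the corresponding $H$ in Lemma~\ref{lem:dominance} is $2^{O(s^2)}$. Choose $\kappa\ge1$ such that $6B$ and $2H$ are at most $\exp((N+1)^{\kappa-1})$ for all $N$ and all such pairs.

We have $\tau_i=\exp(a_i(N+1)^\kappa)-\log|w_i|$. Under the conditions in the last sentence of the theorem, $\tau_i$ lies between $\frac12\exp(a_i(N+1)^\kappa)$ and $\exp(a_i(N+1)^\kappa)$, so \eqref{eq:scales} holds for every $N$. On any compact subset of the region, $a_p$ and the differences $a_i-a_{i+1}$ are bounded away from zero, so \eqref{eq:scales} holds uniformly for all large $N$. As in the proof of Theorem~\ref{thm:main}(b), $Z$ is then locally a finite union of zero sets of nonzero analytic functions.
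\end{proof}

The network of Definition~\ref{def:network} sums over the whole graph twice, and the first sum controls the second. Our last theorem shows that one stage of summation is not enough. The $m$ neurons that are summed may lie in different layers, and the computation feeding them is arbitrary as long as it is analytic in their weights.

\begin{theorem}
\label{thm:dense}
Let $\mathcal{X}$ be countably infinite, let $\sigma:\R\to\R$ be real analytic and not a polynomial, and fix $b_1,\dots,b_m\in\R$. For $x\in\mathcal{X}$ and $1\le j\le m$, let
\[
f_j(x)=\sigma\big(\langle a_j,z_j(x)\rangle+b_j\big),\qquad a_j\in\R^{d_j},
\]
where each $z_j(x)\in\R^{d_j}$ is a real analytic function of $a_1,\dots,a_{j-1}$. Then for a dense set of $a=(a_1,\dots,a_m)$ there are distinct finite multisets $X,X'$ of equal size with $\sum_{x\in X}f_j(x)=\sum_{x\in X'}f_j(x)$ for all $j$.
\end{theorem}

\begin{proof}
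Write $x\sim_jx'$ if $z_j(x)=z_j(x')$ for all $a$, and call $j$ \emph{active} if $\sim_j$ has infinitely many classes. Let $W_0\subset\R^{\mathcal{X}}$ be spanned by the constant function and the indicator functions of the classes of all inactive $j$. This space is finite-dimensional and does not depend on $a$. It contains $f_j$ whenever $j$ is inactive.

We claim that for almost every $a$ one can choose a coordinate $e_j$ of $a_j$ for each active $j$, such that all the functions $f_j$ and $\partial f_j/\partial e_j$, with $j$ active, are linearly independent modulo $W_0$. We argue by induction on $j$, using Fubini's theorem. Let $j$ be active. For almost every $(a_1,\dots,a_{j-1})$, the claim holds for the earlier indices and $z_j$ takes infinitely many values, since a nonzero analytic function has a null zero set. Fix such a point. Let $W$ be the span of $W_0$ and the functions already chosen, and put $K=\dim W+2$. Choose $x_1,\dots,x_K$ such that the vectors $z_j(x_i)$ are nonzero and pairwise distinct up to sign.

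As $a_j$ varies, the vectors $(f_j(x_i))_{i\le K}$ span $\R^K$. This is an argument of \citet{bravo}. Suppose that $\sum_i\mu_if_j(x_i)=0$ for all $a_j$, and pick $\xi$ such that the numbers $s_i=\langle\xi,z_j(x_i)\rangle$ have distinct nonzero moduli. Differentiating $k$ times in the direction $\xi$ at $a_j=0$ gives $\sigma^{(k)}(b_j)\sum_i\mu_is_i^k=0$. As $\sigma$ is not a polynomial, $\sum_i\mu_is_i^k=0$ for infinitely many $k$. If $\mu\ne0$, this is impossible, because the nonzero term with the largest $|s_i|$ eventually dominates.

Let $u(a_j)$ be the image of $(f_j(x_i))_{i\le K}$ in the quotient of $\R^K$ by the restriction of $W$. This quotient has dimension at least $2$, and it is spanned by the values of $u$. Suppose that $u$ and $\partial u/\partial e$ were everywhere dependent, for every coordinate $e$. Then $u$ would stay in one line on a ball where $u\ne0$, and hence everywhere by analyticity, which is a contradiction. So for some coordinate $e_j$ the two are independent at some $a_j$, and therefore at almost every $a_j$. This proves the claim.

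Fix $a$ as in the claim. Choose a finite set $\mathcal{X}_0\subset\mathcal{X}$ with more than $\dim W_0$ elements, on which the functions in the claim remain independent modulo the restriction of $W_0$. There is then a nonzero $\mu\in\R^{\mathcal{X}_0}$, orthogonal to that restriction, such that
\[
\langle\mu,f_j\rangle=0,\qquad\langle\mu,\partial f_j/\partial e_j\rangle=1\qquad\text{for all active }j.
\]
Consider the equations $\langle\mu',f_j\rangle=0$, for $j$ active, in the unknowns $e_j$. Since $f_j$ does not depend on $a_k$ for $k>j$, their Jacobian at $(\mu,a)$ is triangular with ones on the diagonal. By the implicit function theorem, they have a solution $a'$ for every $\mu'$ near $\mu$, and $a'\to a$ as $\mu'\to\mu$.

The orthogonal complement of the restriction of $W_0$ is defined over $\Q$, so we may take $\mu'$ to be a nonzero rational vector in it. At $a'$ we then have $\langle\mu',f_j\rangle=0$ for all $j$, active or not. After clearing denominators, the positive and negative parts of $\mu'$ are the multiplicities of the required multisets. Their sizes agree because $W_0$ contains the constant function.
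\end{proof}

The theorem also applies to unlabeled graphs. Consider a message passing network in which no global sum is fed back, and whose output is a function of the number of vertices and of the sums $\sum_vf_j(v)$ of finitely many neurons of the above form. Fix all other weights, and let $f_j(x)$ be the value of the $j$th neuron at a vertex of the complete graph $K_x$. Scale $\mu'$ so that $\mu'(x)$ is an integer divisible by $x$. Form one graph from $\mu'(x)/x$ disjoint copies of $K_x$ for each $x$ with $\mu'(x)>0$, and a second graph in the same way from $-\mu'$. These graphs have the same output, although their degree sequences differ.

This covers Graph Isomorphism Networks with a non-polynomial analytic activation and a readout from every layer. It also covers the network \eqref{eq:layers} itself, for $L\ge1$, when the $\lambda_i$ are ordinary constant weights. Its exceptional set is dense without the gates \eqref{eq:gates}, and nowhere dense with them. We leave open whether an open set of good weights can be obtained from sigmoid or tanh neurons and global sums alone, without multiplication.

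\end{document}
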